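\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\N}{{\rm N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\Rop}{R_{\rm op}}
\newcommand{\Rtr}{R_{\rm tr}}

\begin{document}

\title{Sharp Minimax Bounds for High-Dimensional Normal Predictive Densities under the Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction of a $d$-dimensional normal distribution with unknown mean and covariance $\Sigma$ from $n$ observations, under the squared $L^2$ Wasserstein loss.
When $d \geq 16n$, the loss is divided by $\tr\Sigma$ and $\Sigma$ is unrestricted, we prove that the minimax risk is $(\sqrt d-\sqrt n)/(\sqrt d+\sqrt n)+O(n^{-1/2})$.
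This formula fails asymptotically when $d/n$ converges to a number between $1$ and $3.26$.
When $d\geq 2n$ and $\Sigma\preceq I$, the minimax risk for the unnormalized loss is $(d-n)/4+O(d/n)$.
The lower bounds hold for all predictive distributions, and explicit plug-in densities attain both values up to the stated errors.
\end{abstract}

\section{Introduction}
Let $x^n=(x_1,\ldots,x_n)$, $n \geq 2$, be a sample from $\N_d(\mu,\Sigma)$, where $\mu$ and $\Sigma\succ0$ are unknown.
A further observation from the same distribution is to be described by a predictive density $\hat p(\cdot\mid x^n)$, whose risk is
\[
R((\mu,\Sigma),\hat p)=\E_{\mu,\Sigma}\, W_2(\N_d(\mu,\Sigma),\hat p(\cdot\mid x^n))^2 .
\]
Here $W_2$ is the $L^2$ Wasserstein distance.
Since the loss grows with the scale, a minimax comparison requires us to normalize the loss or to bound $\Sigma$.
We therefore define
\[
\Rtr(n,d)=\inf_{\hat p}\ \sup_{\mu,\ \Sigma\succ0}\frac{R((\mu,\Sigma),\hat p)}{\tr\Sigma},
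\qquad
\Rop(n,d)=\inf_{\hat p}\ \sup_{\mu,\ 0\prec\Sigma\preceq I}R((\mu,\Sigma),\hat p).
\]
The infima are over all predictive distributions, with or without a density.
The normalizer $\tr\Sigma$ is the loss of the point mass at $\mu$.

Matsuda and Strawderman \cite{MS} studied this loss for location and location-scale families.
They reduced the problem to point estimation and, for $\Sigma=\sigma^2I$, improved on the best equivariant predictive density by shrinkage.
They left open the case of an unknown covariance matrix.
We ask how far any improvement can go in that case.

Covariance estimation has a large literature under other criteria.
James and Stein \cite{JS} found the exact minimax risk under Stein's loss for $d\leq n$, using an invariance that the Wasserstein loss lacks.
Ma and Wu \cite{MW} determined minimax rates, up to constant factors, under unitarily invariant norms for bounded $\Sigma$.
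When $d>n$ a constant estimator attains their rates, so the benefit of the data is hidden in the constants.
Donoho, Gavish and Johnstone \cite{DGJ} and Ledoit and Wolf \cite{LW} derived asymptotically optimal eigenvalue shrinkers, for spiked and for general limiting spectra respectively.
Their losses include $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2$, which bounds the Wasserstein loss from above.
Tiomoko and Couillet \cite{TC} built a covariance estimator from an estimate of the Wasserstein distance itself.
To our knowledge, the limiting values of $\Rtr$ and $\Rop$ have not been determined for any limit of $d/n$ in $(1,\infty)$.

In this paper, we prove that
\begin{align}
\Rtr(n,d)&=\frac{\sqrt d-\sqrt n}{\sqrt d+\sqrt n}+O(n^{-1/2}) &&\text{if } d\geq16n, \label{main1}\\
\Rop(n,d)&=\frac{d-n}{4}+O(d/n) &&\text{if } d\geq 2n, \label{main2}
\end{align}
with absolute implied constants.
Formula \eqref{main1} involves no assumption on the spectrum of $\Sigma$.
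The lower bounds hold for every $d>n$.
They come from priors under which $\Sigma$ is a uniformly random projection, of rank about $\sqrt{nd}$ for \eqref{main1} and $(n+d)/2$ for \eqref{main2}.
We also show that \eqref{main1} needs a condition stronger than $d>n$: it fails if $d/n\to\gamma$ with $1<\gamma<(49+\sqrt{97})/18\approx3.27$.

For comparison, a predictive distribution supported on the span of the data has normalized risk at least $1-n/d$ at $(\mu,\Sigma)=(0,I)$.
This covers the empirical distribution and the normal plug-in with the sample mean and any multiple of the sample covariance.
At $d=16n$ their maximum risk is thus at least $15/16$, while the minimax risk tends to $3/5$.

Section 2 collects tools on the Wasserstein distance and on Gaussian matrices.
Section 3 proves the lower bounds.
Sections 4 and 5 treat bounded and unrestricted covariance matrices, respectively, and Section 6 concludes.

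\section{Preliminaries}
We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm and $A^+$ for the Moore--Penrose inverse.
The positive part of a number or of a symmetric matrix is denoted by $(\cdot)_+$.
The letter $C$ denotes absolute constants.

\subsection{Wasserstein distance}
Recall that $W_2(p,q)^2$ is the infimum of $\E\|y-y'\|^2$ over couplings of $y\sim p$ and $y'\sim q$.
The following bounds are standard; see \cite{BJL} for related formulas.

\begin{lemma}\label{lem_w}
(a) For a symmetric matrix $B$,
\[
W_2(\N_d(\mu,\Sigma),\N_d(\hat\mu,B^2))^2\leq\|\hat\mu-\mu\|^2+\|B-\Sigma^{1/2}\|_F^2 .
\]
(b) Let $\Sigma\succeq0$, let $q$ have second moment matrix $\Gamma$, and let the range of $M\succeq0$ contain that of $\Sigma$. Then
\[
W_2(\N_d(0,\Sigma),q)^2\geq\tr((I-M^+)\Sigma)+\tr((I-M)\Gamma).
\]
\end{lemma}
\begin{proof}
For (a), couple $\mu+\Sigma^{1/2}z$ with $\hat\mu+Bz$, where $z\sim\N_d(0,I)$.
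For (b), integrate $2y^\top y'\leq y^\top M^+y+y'^\top My'$, which holds for $y$ in the range of $M$.
\end{proof}

\subsection{Norms of Gaussian matrices}
The next lemma is the classical Chevet--Gordon comparison; see \cite[Chapters 7 and 8]{Ver}.

\begin{lemma}\label{lem_g}
Let $Z\in\mathbb R^{d\times m}$, $g\in\mathbb R^d$ and $h\in\mathbb R^m$ have independent $\N(0,1)$ entries.
For compact $\mathcal A\subset\mathbb R^d$,
\[
\E\sup_{a\in\mathcal A}\|Z^\top a\|\leq\E\sup_{a\in\mathcal A}(\|a\|\|h\|+g^\top a).
\]
In particular, $\E\|AZ\|\leq\sqrt m\|A\|+\|A\|_F$ for any $d\times d$ matrix $A$.
Moreover, ${\rm Var}\|AZ\|\leq\|A\|^2$.
\end{lemma}
\begin{proof}
Index the processes $\|a\|h^\top w+g^\top a$ and $a^\top Zw$ by $a\in\mathcal A$ and unit vectors $w$.
The increment variance of the first exceeds that of the second by
$(\|a\|-\|a'\|)^2+2(\|a\|\|a'\|-a^\top a')(1-w^\top w')\geq0$,
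so the Sudakov--Fernique inequality applies.
The variance bound is the Gaussian Poincar\'e inequality.
\end{proof}

\subsection{Projection onto the span of the sample}\label{sec_proj}
Let $d>m\geq1$, let $\Sigma={\rm diag}(\lambda_1,\ldots,\lambda_d)\succ0$, and put $\sigma_i=\sqrt{\lambda_i}$ and $T=\tr\Sigma$.
With $Z$ as above, define
\[
X=\Sigma^{1/2}Z,\quad K=X^\top X,\quad S=\frac1mXX^\top,\quad P=XK^{-1}X^\top,\quad \hk=\frac1{\tr K^{-1}} .
\]
Thus $P$ is the projection onto the range of $S$, and $\hk$ is the harmonic mean of the nonzero eigenvalues of $S$.
The harmonic mean is at most the arithmetic mean, so $m\E\hk\leq T$.

Let $\Psi(u)=\sum_i\lambda_i/(\lambda_i+u)$, define $\kappa>0$ by $\Psi(\kappa)=m$, and put
\[
p_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad \hat p_i=\frac{\lambda_i}{\lambda_i+\hk},\qquad \delta_i=\E P_{ii}-p_i .
\]
Then
\begin{equation}\label{sums}
\sum_iP_{ii}=\sum_ip_i=m,\qquad \sum_ip_i(\lambda_i+\kappa)=T,\qquad m\kappa\leq T .
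\end{equation}
The approximation $\E P_{ii}\approx p_i$ is familiar in random matrix theory.
Derezi\'nski et al.\ \cite{DLLM} proved it with a multiplicative error when $T/(m\|\Sigma\|)$ is a fixed number larger than one.
We need a version that holds for every spectrum, and we derive it from Stein's identity.

\begin{lemma}\label{lem_stein}
There are random weights $w_i\geq0$ with $\sum_iw_i=1$ such that
\[
\bigl|\E[\varphi(\hk)(P_{ii}-\hat p_i)]\bigr|\leq\E\bigl[w_i\{|\varphi(\hk)|+2\hk|\varphi'(\hk)|\}\bigr]
\]
for every continuous, piecewise $C^1$ function $\varphi$ on $(0,\infty)$ with $|\varphi(u)|+u|\varphi'(u)|=O(1+u)$.
\end{lemma}
\begin{proof}
Let $v\sim\N_m(0,\lambda_iI)$ be the $i$th row of $X$, written as a column, so that $P_{ii}=v^\top K^{-1}v$.
Put $w_i=\hk v^\top K^{-2}v$ and $w_i'=\hk^2v^\top K^{-3}v$.
Then $\sum_iw_i=1$, and $0\leq w_i'\leq w_i$ because $\hk K^{-1}\preceq I$.

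Condition on the other rows.
Then $K=K_0+vv^\top$ with $K_0\succ0$ almost surely, and
\[
{\rm div}_v(K^{-1}v)=(1-P_{ii}-w_i)/\hk,\qquad \nabla_v\hk=2\hk^2K^{-2}v .
\]
Apply $\E[v^\top F(v)]=\lambda_i\E[{\rm div}F(v)]$ to $F=\chi(\hk)K^{-1}v$, where $\chi(u)=u\varphi(u)/(\lambda_i+u)$.
This field and its derivatives grow at most polynomially in $v$.
We get
\[
\E[\chi P_{ii}]=\lambda_i\E[\chi(1-P_{ii}-w_i)/\hk+2\chi'w_i'],
\]
with the functions evaluated at $\hk$.
This rearranges to
\[
\E[\varphi\cdot(P_{ii}-\hat p_i)]=\E\bigl[\hat p_i\{\varphi\cdot(2\hat p_iw_i'-w_i)+2\hk\varphi'w_i'\}\bigr].
\]
Finally, $|2\hat p_iw_i'-w_i|\leq w_i$.
\end{proof}

\begin{lemma}\label{lem_kappa}
For every $\Sigma \succ 0$,
\[
\E(\sqrt{\hk}-\sqrt\kappa)^2\leq\frac{5T}{m^2},\qquad \sum_i\sigma_i|\delta_i|\leq7\sqrt T .
\]
\end{lemma}
\begin{proof}
Summing Lemma \ref{lem_stein} over $i$ gives
\begin{equation}\label{summed}
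\bigl|\E[\varphi(\hk)(m-\Psi(\hk))]\bigr|\leq\E[|\varphi(\hk)|+2\hk|\varphi'(\hk)|].
\end{equation}
We have $m-\Psi(u)=(u-\kappa)\sum_ip_i/(\lambda_i+u)$.
By the Cauchy--Schwarz inequality and \eqref{sums}, the last sum is at least $m^2/(T+mu)$.
Take $\varphi(u)=(T+mu)(\sqrt u-\sqrt\kappa)/(\sqrt u+\sqrt\kappa)$.
Then
\[
\varphi(u)(m-\Psi(u))\geq m^2(\sqrt u-\sqrt\kappa)^2,\qquad |\varphi(u)|+2u|\varphi'(u)|\leq\tfrac32T+\tfrac72mu,
\]
and the first claim follows from $m\E\hk\leq T$.

Next take $\varphi=\Psi$ in \eqref{summed}.
Since $u|\Psi'(u)|\leq\Psi(u)$, we get $\E\Psi(\hk)^2\leq(m+3)\E\Psi(\hk)$, and hence $\E\Psi(\hk)^2\leq(m+3)^2$.
The inequality $2\sigma_i\sqrt u\leq\lambda_i+u$ gives
$\sigma_i|\hat p_i-p_i|\leq\frac12|\sqrt{\hk}-\sqrt\kappa|(p_i+\hat p_i)$.
Therefore
\[
\sum_i\sigma_i\E|\hat p_i-p_i|\leq\frac{\sqrt{5T}}{2m}(2m+3)\leq6\sqrt T .
\]
Lemma \ref{lem_stein} with $\varphi=1$ gives $\sum_i\sigma_i|\E(P_{ii}-\hat p_i)|\leq\max_i\sigma_i\leq\sqrt T$, which completes the proof.
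\end{proof}

\section{Lower bounds}
Under the Wasserstein loss, a Bayesian predictive density is a barycenter of the posterior, which is seldom explicit.
We avoid computing it by exhibiting a dual certificate $M$.
The condition on $M$ below is modelled on the optimality condition for barycenters \cite{AC}.

\begin{proposition}\label{prop_dual}
Let $\Sigma\succeq0$ be a bounded random matrix, possibly singular, and given $\Sigma$ let $x^n$ be a sample from $\N_d(0,\Sigma)$.
Let $M\succeq0$ be a bounded random matrix whose range contains that of $\Sigma$, and suppose that $\E[M\mid x^n]=I$.
Put $r=\E\tr((I-M^+)\Sigma)$.
If $\Sigma\preceq I$, then $\Rop\geq r$.
If $\tr\Sigma$ equals a constant $k>0$, then $\Rtr\geq r/k$.
\end{proposition}
\begin{proof}
Take any $\hat p$ with finite maximum risk in the relevant problem.
For $0<\eta<1$, put $\tilde x_j=\sqrt{1-\eta}\,x_j+\sqrt\eta\,e_j$, where the $e_j\sim\N_d(0,I)$ are independent of everything else.
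Given $\Sigma$, these form a sample from $\N_d(0,\Sigma_\eta)$ with $\Sigma_\eta=(1-\eta)\Sigma+\eta I\succ0$.

The second moment matrix $\Gamma$ of $q=\hat p(\cdot\mid\tilde x^n)$ is an integrable function of $(x^n,e^n)$.
Hence $\E\tr((I-M)\Gamma)=0$, and Lemma \ref{lem_w}(b) gives $\E W_2(\N_d(0,\Sigma),q)^2\geq r$.
As $\eta\to0$, the distance between $\N_d(0,\Sigma)$ and $\N_d(0,\Sigma_\eta)$ tends to zero uniformly.
So $\liminf_{\eta\to0}\E R((0,\Sigma_\eta),\hat p)\geq r$.
In the first case $\Sigma_\eta\preceq I$, and in the second $\tr\Sigma_\eta\to k$.
\end{proof}

\begin{lemma}\label{lem_cert}
Let $n<k\leq d$ and $\rho=(d-n)/(k-n)$.
Let $U$ be a uniformly distributed $d\times k$ matrix with orthonormal columns, independent of a random $k\times n$ matrix $Y$ of rank $n$.
Let $\Pi$ be the projection onto the range of $Y$, and put $M_0=\Pi+\rho(I_k-\Pi)$.
Then $\E[UM_0U^\top\mid UY]=I_d$.
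\end{lemma}
\begin{proof}
Condition also on $Y$, and rotate $\mathbb R^k$ so that $\Pi$ projects onto the first $n$ coordinates.
Then $UY$ determines exactly the first $n$ columns of $U$.
Each of the other $k-n$ columns is uniform on the unit sphere of their orthogonal complement, which has dimension $d-n$.
Thus $U(I_k-\Pi)U^\top$ has conditional mean $\rho^{-1}(I_d-U\Pi U^\top)$.
\end{proof}

\begin{theorem}\label{th_lower}
If $d>n$, then
\[
\Rop(n,d)\geq\frac{d-n}4-\frac1{4(d-n)},\qquad
\Rtr(n,d)\geq\frac{\sqrt d-\sqrt n}{\sqrt d+\sqrt n}-\frac1{4n(d-n)} .
\]
\end{theorem}
\begin{proof}
In Lemma \ref{lem_cert}, let $Y$ have independent $\N(0,1)$ entries.
Proposition \ref{prop_dual} applies with $\Sigma=UU^\top$, $x^n=UY$ and $M=UM_0U^\top$.
It gives $\Rop\geq r_k$ and $\Rtr\geq r_k/k$, where
\[
r_k=(k-n)(1-\rho^{-1})=\frac{(k-n)(d-k)}{d-n} .
\]
These inequalities are trivially true for $k=n$ as well. Now
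\[
r_k=\frac{d-n}4-\frac{(k-(n+d)/2)^2}{d-n},\qquad
\frac{r_k}k=\frac{\sqrt d-\sqrt n}{\sqrt d+\sqrt n}-\frac{(k-\sqrt{nd})^2}{k(d-n)} .
\]
Choose for $k$ an integer nearest to $(n+d)/2$ and to $\sqrt{nd}$, respectively.
\end{proof}

\section{Bounded covariance}
From now on, $m=n-1$, $\bar x$ is the sample mean and $S=m^{-1}\sum_j(x_j-\bar x)(x_j-\bar x)^\top$.
This matrix has the distribution in Section \ref{sec_proj}, and we use the notation $P$ and $\hk$ from there.
All our estimators are orthogonally equivariant, so we may take $\Sigma$ diagonal in the proofs.
By Lemma \ref{lem_w}(a),
\begin{equation}\label{plug}
R((\mu,\Sigma),\N_d(\bar x,B^2))\leq T/n+\E\|B-\Sigma^{1/2}\|_F^2 .
\end{equation}
The use of $\hk$ to set the amount of shrinkage goes back to Haff \cite{Haff}.

\begin{theorem}\label{th_op}
Let $d\geq2n$, and put
\[
\nu=\frac{d-m}{m},\qquad z=\min\left\{\frac{2\hk}{\nu},\frac12\right\},\qquad B=\frac12P+zI .
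\]
For all $\mu$ and $0\prec\Sigma\preceq I$, the risk of $\N_d(\bar x,B^2)$ is at most $(d-n)/4+12d/n$.
Consequently, \eqref{main2} holds.
\end{theorem}
\begin{proof}
Put $u=\hk/\nu$ and $\varphi_i(\hk)=(\frac12+z)^2-\sigma_i+\nu(z^2-\frac14)$.
Using $\sum_iP_{ii}=m$ and $\sum_i(1-P_{ii})=\nu m$, we obtain
\begin{align*}
\|B-\Sigma^{1/2}\|_F^2&=\sum_i\{P_{ii}(\sigma_i-\tfrac12-z)^2+(1-P_{ii})(\sigma_i-z)^2\}\\
&=\frac{d-m}4+\sum_i\{P_{ii}\varphi_i(\hk)+\lambda_i-2z\sigma_i\}.
\end{align*}
Since $\nu\geq1$ and $\sigma_i\leq1$, we have $|\varphi_i|+2\hk|\varphi_i'|\leq3+5\nu/4\leq5\nu$.
By Lemma \ref{lem_stein}, replacing every $P_{ii}$ by $\hat p_i$ in the last sum changes its expectation by at most $5\nu$.

Because $1-\hat p_i=\hat p_i\nu u/\lambda_i$, the $i$th term then becomes
\begin{equation}\label{term}
\hat p_i\{(\sigma_i-\tfrac12-z)^2-\nu q_i\},\qquad q_i=\tfrac14-z^2-u+2zu/\sigma_i .
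\end{equation}
Direct expansion shows that
\[
\sigma_i\{q_i-(\sigma_i-\tfrac12-z)^2\}=(1-\sigma_i)(\sigma_i-z)^2+\sigma_iz(\tfrac12-z)+(u-\tfrac z2)(2z-\sigma_i).
\]
The first two terms on the right are nonnegative.
The third is zero if $u\leq1/4$, and equals $(u-\frac14)(1-\sigma_i)\geq0$ otherwise.
Hence $q_i\geq(\sigma_i-\frac12-z)^2$, and \eqref{term} is nonpositive because $\nu\geq1$.

By \eqref{plug}, the risk is at most $(d-m)/4+5\nu+d/n\leq(d-n)/4+12d/n$.
Theorem \ref{th_lower} supplies the matching lower bound.
\end{proof}

\section{Unrestricted covariance}
\subsection{An asymptotically minimax predictive density}
Let $d\geq16n$ and $t=\sqrt{d/m}$, so that $t\geq4$.
For $u>0$, define the positive definite matrix
\begin{equation}\label{Bdef}
B(u)=\sqrt{\frac u{t-1}}\,B_0+\frac12\bigl(S^{1/2}-\sqrt{3u}\,I\bigr)_+,\qquad B_0=\frac{I+tP}{t+1} .
\end{equation}
The first term is tuned to the prior of Theorem \ref{th_lower}.
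The second protects against large eigenvalues of $\Sigma$.
Flattening the bulk of the spectrum and treating the large eigenvalues separately is also a feature of the shrinkers in \cite{DGJ}.
Here, however, the large eigenvalues may have any number and any sizes.

We first analyse $B(\kappa)$, and replace $\kappa$ by $\hk$ at the end.
By rescaling, \emph{we assume $\kappa=3$ in the next four lemmas}.
Then $T\geq3m$ by \eqref{sums}, so both $\sqrt m$ and $\sqrt T$ are at most $T/\sqrt m$.
Put
\[
b=\sqrt{3/(t-1)}\leq1,\qquad H=(S^{1/2}-3I)_+ .
\]
Then $B(\kappa)=bB_0+H/2$ and $B_0H=H$, which gives
\begin{equation}\label{split}
\|B(\kappa)-\Sigma^{1/2}\|_F^2\leq\|bB_0-\Sigma^{1/2}\|_F^2+\Bigl\{\tfrac14\tr H^2-\tr((\Sigma^{1/2}-I)H)\Bigr\}.
\end{equation}

We shall bound the expectation of \eqref{split} by a sum over the eigenvalues of $\Sigma$.
For $\sigma>0$, write $\lambda=\sigma^2$, let $\ell=11/4$, and define
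\[
\omega(\sigma)=\frac{\sigma(\sigma-1)^2}{\lambda+1},\qquad
F_1(\sigma)=\frac25\,\frac{\sigma(\sigma-1)^2(\sigma-3)_+}{\lambda+3},\qquad
F_2(\sigma)=\frac14(\sigma-\ell)_+\Bigl(\sigma-\frac{11}6\Bigr).
\]
For $\sigma\geq\ell$, define also
\[
a(\sigma)=\sqrt{\frac{2(\lambda^2-9)}{\lambda-6}},\qquad
G(\sigma)=\omega(\sigma)\,\frac{\lambda}{\lambda+3}\,\frac{\lambda-6}{a(\sigma)+3},
\]
and set $G(\sigma)=0$ for $\sigma<\ell$.
Note that $0\leq\omega(\sigma)\leq\sigma$, and that $a(\sigma)\geq\max\{\sigma,3\}$.

\begin{lemma}\label{lem_flat}
$\displaystyle\E\|bB_0-\Sigma^{1/2}\|_F^2\leq\frac{t-1}{t+1}T+\sum_iF_1(\sigma_i)+\frac{CT}{\sqrt m}$.
\end{lemma}
\begin{proof}
Since $\|B_0\|_F^2=2tm/(t+1)$ and $m=\sum_ip_i$,
\[
\|bB_0-\Sigma^{1/2}\|_F^2=\frac{t-1}{t+1}T+\frac2{t+1}\sum_i(\lambda_i-b\sigma_i-tb\sigma_iP_{ii}+tb^2p_i).
\]
By Lemma \ref{lem_kappa}, replacing $P_{ii}$ by $p_i$ changes the expectation by at most $14\sqrt T$.
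Since $tb=b+3/b$, the $i$th contribution then factors as
\[
\frac2{t+1}(\sigma_i-b)(\sigma_i-tbp_i)=\frac2{t+1}\,\frac{\sigma_i(\sigma_i-b)^2(\sigma_i-3/b)}{\lambda_i+3}.
\]
This is nonpositive if $\sigma_i\leq3/b$.
Otherwise $\sigma_i>3$.
Then $b+3/b\geq4$ gives $(\sigma_i-b)(\sigma_i-3/b)\leq(\sigma_i-1)(\sigma_i-3)$, and $t+1=2+3/b^2\geq5+6(1-b)$ gives
\[
\frac{\sigma_i-b}{\sigma_i-1}\leq\frac{3-b}2\leq\frac{t+1}5 .
\]
In both cases the contribution is at most $F_1(\sigma_i)$.
\end{proof}

\begin{lemma}\label{lem_cost}
\[
\E\Bigl\{\tfrac14\tr H^2-\tr((\Sigma^{1/2}-I)H)\Bigr\}\leq\sum_iF_2(\sigma_i)-\sum_i\omega(\sigma_i)\E H_{ii}+\frac{CT}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Let $\Omega=\frac92(\Sigma+I)=3\Sigma+\frac32(\Sigma+3I)$ and $\xi=\|\Omega^{-1/2}X\|/\sqrt m$.
If $v^\top\Omega v\leq1$, two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\|\Sigma^{1/2}v\|\|h\|+g^\top\Sigma^{1/2}v
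&\leq\|\Sigma^{1/2}v\|\|h\|+\|(\Sigma+3I)^{1/2}v\|\Bigl(\sum_ip_ig_i^2\Bigr)^{1/2}\\
&\leq\Bigl(\tfrac13\|h\|^2+\tfrac23\sum_ip_ig_i^2\Bigr)^{1/2}.
\end{align*}
By Lemma \ref{lem_g}, $\E\xi\leq1$ and ${\rm Var}\,\xi\leq1/m$.
Hence $\E(\xi^2-1)_+\leq3/\sqrt m$.

Let $s_1\geq\cdots\geq s_m$ be the nonzero eigenvalues of $S^{1/2}$, with unit eigenvectors $v_j$.
From $s_j^2v_jv_j^\top\preceq S\preceq\xi^2\Omega$ we obtain $2v_j^\top(\Sigma+I)^{-1}v_j\leq9\xi^2/s_j^2$.
Combining this with the identity $\sigma-1=\omega(\sigma)+1-2/(\lambda+1)$, we get
\[
\tfrac14\tr H^2-\tr((\Sigma^{1/2}-I)H)+\sum_i\omega(\sigma_i)H_{ii}
\leq\sum_j(s_j-3)_+\Bigl(\frac{s_j-3}4-1+\frac{9\xi^2}{s_j^2}\Bigr).
\]
Since $9(s-3)_+/s^2\leq3/4$, replacing $\xi$ by $1$ costs at most $3\sqrt m$ in expectation.
The summand then vanishes for $s_j\leq3$.
For $s=s_j>3$ it equals $(s-3)^2(s-6)(s+2)/(4s^2)$, which is nonpositive if $s\leq6$.
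If $s\geq6$, then $(s-3)^2(s+2)\leq s^2(s-4)$.
So in every case the summand is at most
\begin{equation}\label{conv}
\tfrac14(s_j-6)_+(s_j-4)=\tfrac14\Bigl\{\tfrac56(s_j-6)_+^2+\tfrac16(s_j^2-36)_+\Bigr\}.
\end{equation}

To bound these terms, let $X'={\rm diag}(\min\{\sigma_i,\ell\})Z$, and let $s_1'\geq\cdots\geq s_m'$ be the singular values of $X'/\sqrt m$.
Since $X'^\top X'\preceq X^\top X$, we have $s_j'\leq s_j$.
Since $\min\{\lambda_i,\ell^2\}\leq(\ell^2+3)p_i$, Lemma \ref{lem_g} gives
\[
\E s_1'\leq\ell+\sqrt{\ell^2+3}=6,\qquad \E\zeta^2\leq\ell^2/m,\quad\text{where }\zeta=(s_1'-6)_+ .
\]
Now $(s_j-6)_+\leq s_j-s_j'+\zeta$ and $(s_j^2-36)_+\leq s_j^2-s_j'^2+12\zeta+\zeta^2$.
Mirsky's inequality states that $\sum_j(s_j-s_j')^2\leq\|X-X'\|_F^2/m$, and the right side has mean $\sum_i(\sigma_i-\ell)_+^2\leq T$.
Also, $\sum_j(s_j^2-s_j'^2)$ has mean $\sum_i(\lambda_i-\ell^2)_+$.
Using Minkowski's inequality for the first bound, we find
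\begin{align*}
\E\sum_j(s_j-6)_+^2&\leq\sum_i(\sigma_i-\ell)_+^2+2\ell\sqrt T+\ell^2,\\
\E\sum_j(s_j^2-36)_+&\leq\sum_i(\lambda_i-\ell^2)_++12\ell\sqrt m+\ell^2 .
\end{align*}
The claim follows from \eqref{conv}, because $\frac56(\sigma-\ell)_+^2+\frac16(\lambda-\ell^2)_+=4F_2(\sigma)$.
\end{proof}

\begin{lemma}\label{lem_gain}
$\displaystyle\sum_i\omega(\sigma_i)\E H_{ii}\geq\sum_iG(\sigma_i)-\frac{CT}{\sqrt m}$.
\end{lemma}
\begin{proof}
Terms with $\sigma_i<\ell$ are nonnegative and can be dropped.
Fix $i$ with $\sigma_i\geq\ell$, and write $a=a(\sigma_i)$.
The convex function $x\mapsto1/(\sqrt x+3)$ lies above its tangent at $a^2$,
\[
\tau(x)=\frac1{a+3}-\frac{x-a^2}{2a(a+3)^2}.
\]
This tangent is positive on $[0,9]$.
Therefore $(\sqrt x-3)_+\geq(x-9)\tau(x)$ for all $x\geq0$, and $H\succeq(S-9P)\tau(S)$.

We use the Wishart moments $\E S_{ii}=\lambda_i$ and $\E(S^2)_{ii}=\lambda_i^2+\lambda_i(T+\lambda_i)/m$.
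We also have
\[
\lambda_i-9p_i=p_i(\lambda_i-6),\qquad a^2p_i(\lambda_i-6)=2\lambda_i(\lambda_i-3).
\]
Taking the expected $i$th diagonal entry gives
\[
\E H_{ii}\geq\frac{p_i(\lambda_i-6)}{a+3}+\frac{\lambda_i(\lambda_i+3-T/m)}{2a(a+3)^2}-\frac{\lambda_i^2}{2ma(a+3)^2}-9\tau(0)\delta_i .
\]
Multiply by $\omega(\sigma_i)$ and sum over these $i$.
The first terms give $\sum_iG(\sigma_i)$.
The third terms total at most $T/(2m)$ in absolute value.
The fourth total at most $16\sqrt T$, by $0<\tau(0)\leq1/4$ and Lemma \ref{lem_kappa}.

The second terms sum to $\sum_{i=1}^dp_ic(\sigma_i)(\lambda_i+3-T/m)$, where $c(\sigma)=0$ for $\sigma<\ell$ and
\[
c(\sigma)=\frac12\cdot\frac{\omega(\sigma)}\sigma\cdot\frac\sigma{a(\sigma)}\cdot\frac{\lambda+3}{(a(\sigma)+3)^2}\qquad(\sigma\geq\ell).
\]
Each factor is positive and nondecreasing on $[\ell,\infty)$, because $a(\sigma)^2/(\lambda+3)=2(\lambda-3)/(\lambda-6)$ is decreasing.
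By \eqref{sums}, $T/m$ is the mean of $\lambda_i+3$ under the probability weights $p_i/m$.
The sum is thus $m$ times the covariance of two nondecreasing functions of $\sigma_i$, and so it is nonnegative.
\end{proof}

\begin{lemma}\label{lem_scalar}
$F_1(\sigma)+F_2(\sigma)\leq G(\sigma)$ for all $\sigma>0$.
\end{lemma}
\begin{proof}
The left side vanishes for $\sigma\leq\ell$, so let $e=\sigma-\ell>0$.
From $\lambda-6=e(\sigma+\ell)+25/16$ we get
\[
a(\sigma)^2=2\lambda+12+\frac{54}{\lambda-6}\leq2\lambda+12+\frac{10}e .
\]
On the other hand,
\[
\frac{10}7\,\frac{\lambda-6}e-3=\frac{10}7\sigma+\frac{13}{14}+\frac{125}{56e}.
\]
The square of this positive number is at least
$2\lambda+\frac{130}{49}\sigma+6\sigma/e\geq2\lambda+13+16/e$.
It follows that $(\lambda-6)/(a(\sigma)+3)\geq7e/10$.

Next, $e(\lambda-1)-(\sigma-3)(\lambda+1)=\{(\sigma-4)^2+7\}/4>0$, so $(\sigma-3)_+(\lambda+1)\leq e(\lambda-1)$.
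Therefore
\[
G(\sigma)-F_1(\sigma)\geq e\,\omega(\sigma)\,\frac{7\lambda-4(\lambda-1)}{10(\lambda+3)}=e\,\omega(\sigma)\,\frac{3\lambda+4}{10(\lambda+3)} .
\]
Since $F_2(\sigma)=e(6\sigma-11)/24$, it remains to show that the following polynomial is positive:
\begin{align*}
&12\sigma(\sigma-1)^2(3\sigma^2+4)-5(6\sigma-11)(\sigma^2+1)(\sigma^2+3)\\
&\qquad=6\sigma^5-17\sigma^4-36\sigma^3+124\sigma^2-42\sigma+165\\
&\qquad=\sigma^2\{(\sigma-3)^2(6\sigma+19)+24\sigma-50\}+3(\sigma-7)^2+18 .
\end{align*}
This is clear for $\sigma\geq11/4$.
\end{proof}

These four lemmas give the main result.

\begin{theorem}\label{th_tr}
Let $d\geq16n$, and define $B$ by \eqref{Bdef}.
For all $\mu$ and all $\Sigma\succ0$,
\[
\frac{R\bigl((\mu,\Sigma),\N_d(\bar x,B(\hk)^2)\bigr)}{\tr\Sigma}\leq\frac{\sqrt d-\sqrt n}{\sqrt d+\sqrt n}+\frac C{\sqrt n}.
\]
Consequently, \eqref{main1} holds.
\end{theorem}
\begin{proof}
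By \eqref{split} and Lemmas \ref{lem_flat}--\ref{lem_scalar},
\[
\E\|B(\kappa)-\Sigma^{1/2}\|_F^2\leq\Bigl(\frac{t-1}{t+1}+\frac C{\sqrt m}\Bigr)T .
\]
This inequality is scale invariant, so it holds for every value of $\kappa$.
Since $S$ has rank $m$ and $t\geq4$,
\[
\|B(\hk)-B(\kappa)\|_F\leq\Bigl(\sqrt{\frac{2tm}{t^2-1}}+\frac{\sqrt{3m}}2\Bigr)|\sqrt{\hk}-\sqrt\kappa|\leq2\sqrt m\,|\sqrt{\hk}-\sqrt\kappa| .
\]
Thus $\E\|B(\hk)-B(\kappa)\|_F^2\leq20T/m$ by Lemma \ref{lem_kappa}.
By Minkowski's inequality and \eqref{plug}, the normalized risk is at most $(t-1)/(t+1)+C/\sqrt m$.
Replacing $m$ by $n$ changes $(t-1)/(t+1)$ by $O(1/n)$, uniformly in $d$.
Theorem \ref{th_lower} gives the matching lower bound.
\end{proof}

\subsection{Failure of the formula in moderate dimension}
The lower bound for $\Rtr$ in Theorem \ref{th_lower} is not sharp when $d/n$ is close to one.
To show this, we split the nonzero eigenvalue of the prior into two.

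We use the following transportation inequality.
For $k\geq3$, any probability measure on ${\rm SO}(k)$ with Kullback--Leibler divergence $D$ from Haar measure can be coupled with Haar measure so that the mean squared Frobenius distance is at most $CD/k$.
This follows from the logarithmic Sobolev inequality on ${\rm SO}(k)$ \cite[Chapter 5]{Meckes} and the theorem of Otto and Villani \cite{OV}.

\begin{theorem}\label{th_fail}
If $n\to\infty$ and $d/n\to\gamma$ with $1<\gamma<(49+\sqrt{97})/18$, then
\[
\liminf\Rtr(n,d)>\frac{\sqrt\gamma-1}{\sqrt\gamma+1}.
\]
\end{theorem}
\begin{proof}
In this proof, $t=\sqrt\gamma$, $\varepsilon>0$ is small and fixed, and implied constants depend only on $t$.
Take even integers $k$ with $k/n\to t$, so that $\rho=(d-n)/(k-n)\to t+1$.
Let $J={\rm diag}(I_{k/2},-I_{k/2})$, let $V$ be Haar distributed on ${\rm SO}(k)$, and put
\[
A=VJV^\top,\qquad\Lambda=I+\varepsilon A .
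\]
Given $V$, let $Y$ have $n$ independent $\N_k(0,\Lambda)$ columns.

The mutual information of $V$ and $Y$ is at most $n$ times the divergence of $\N_k(0,\Lambda)$ from $\N_k(0,I)$.
This bound equals $-(nk/4)\log(1-\varepsilon^2)\leq nk\varepsilon^2/2$.
Apply the transportation inequality to the posterior of $V$ given $Y$.
We obtain a copy $A'$ of $A$ that is independent of $Y$ and satisfies
\begin{equation}\label{couple}
\E\|A-A'\|_F^2\leq Cn\varepsilon^2 .
\end{equation}

Let $U$, $\Pi$ and $M_0$ be as in Lemma \ref{lem_cert}, with $U$ independent of $(V,Y,A')$.
Define
\[
L=\int_0^\infty \exp(-sM_0)A'\exp(-sM_0)\,{\rm d}s,\qquad M_1=M_0+\varepsilon M_0LM_0 .
\]
Then $M_0L+LM_0=A'$ and $\|L\|\leq1/2$, so $M_1\succ0$ for small $\varepsilon$.
Since $\E A'=0$, we also have $\E[L\mid Y,U]=0$.
Hence Proposition \ref{prop_dual} applies with $\Sigma=U\Lambda U^\top$, $x^n=UY$ and $M=UM_1U^\top$.

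In operator norm, $M_1^{-1}=M_0^{-1}-\varepsilon L+\varepsilon^2LM_0L+O(\varepsilon^3)$.
Moreover, $\tr(LM_0L)=\frac12\tr(LA')$, and $\E\tr(L(A-A'))=O(k\varepsilon)$ by \eqref{couple}.
Therefore
\begin{equation}\label{expand}
k\Rtr\geq\E\tr((I-M_1^{-1})\Lambda)=(1-\rho^{-1})\E\tr((I-\Pi)\Lambda)+\frac{\varepsilon^2}2\E\tr(LA')+O(k\varepsilon^3).
\end{equation}

Lemma \ref{lem_kappa}, with $(d,m,\Sigma)$ replaced by $(k,n,\Lambda)$, gives $\E\tr((I-\Pi)\Lambda)=n\kappa+O(\sqrt k)$.
Here $\kappa$ solves
\[
\frac{1+\varepsilon}{1+\varepsilon+\kappa}+\frac{1-\varepsilon}{1-\varepsilon+\kappa}=\frac{2n}k ,
\]
so its limit is $(t-1)(1-\varepsilon^2/t)+O(\varepsilon^4)$.

In an eigenbasis of $M_0$, we have $L_{ij}=A'_{ij}/((M_0)_{ii}+(M_0)_{jj})$.
By invariance, $\E (A'_{ii})^2=2/(k+2)$, and $\E (A'_{ij})^2=k/((k+2)(k-1))$ for $i\neq j$.
Thus
\[
\E\tr(LA')=\frac1k\Bigl\{\frac{n^2}2+\frac{2n(k-n)}{1+\rho}+\frac{(k-n)^2}{2\rho}\Bigr\}+O(1).
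\]
Substituting into \eqref{expand} yields
\begin{align*}
\liminf\Rtr&\geq\frac{t-1}{t+1}+\frac{\varepsilon^2}{t^2}\Bigl\{-\frac{t(t-1)}{t+1}+\frac14+\frac{t-1}{t+2}+\frac{(t-1)^2}{4(t+1)}\Bigr\}+O(\varepsilon^3)\\
&=\frac{t-1}{t+1}+\varepsilon^2\,\frac{8+t-3t^2}{4t(t+1)(t+2)}+O(\varepsilon^3).
\end{align*}
The coefficient of $\varepsilon^2$ is positive for $1<t<(1+\sqrt{97})/6$, which is the stated range of $\gamma$.
Taking $\varepsilon$ small enough completes the proof.
\end{proof}

\section{Conclusion}
We have determined how far a normal predictive density can be improved in the minimax sense under the Wasserstein loss, when the covariance matrix is unknown and the dimension is sufficiently large relative to the sample size.
As $n\to\infty$ with $d/n\to\gamma<\infty$, the normalized minimax risk $\Rtr$ tends to $(\sqrt\gamma-1)/(\sqrt\gamma+1)$ if $\gamma>16$, and $\Rop/d$ tends to $(1-1/\gamma)/4$ if $\gamma>2$.
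In these ranges, random projections are asymptotically least favourable, and the plug-in densities of Theorems \ref{th_op} and \ref{th_tr} are asymptotically minimax.

We do not claim that the constants $16$ and $2$ are optimal.
In particular, we have not decided whether the formula for $\Rtr$ holds when $(49+\sqrt{97})/18\leq\gamma<16$.
Below this range, Theorem \ref{th_fail} shows that a different formula is needed, and we have not identified it.

\end{document}
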